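# Smoothed Approximation Schemes for Stochastic Motion Planning with Discrete Poses and Continuous Range Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the complexity of driving a noisy robot to a goal on a known map when its pose is observed only through a few noisy ranges. The robot has $n$ poses in a space of bounded dimension, can stand still, and never travels far without seeing a wall. Each wall face adds a small, independent random offset to the ranges that hit it. The offsets are known and affect only the measurements. We show that any fixed amount of such roughness makes near-optimal planning tractable, for any fixed level of sensor noise.

For the reversible slip model of motion, when distinct poses have distinct views of the walls, we compute in time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n)$ a policy that costs at most $1+\epsilon$ times the optimum plus $\mathrm{poly}(\log n/\epsilon)$, from every initial belief. Without roughness, no factor below 4 is achievable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For arbitrary local dynamics, polynomially bounded total costs, and polylogarithmically many initial poses, we obtain a factor $1+\epsilon$ in quasi-polynomial time. The positive results hold with high probability over the offsets.

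## I. Introduction

A mobile robot that is unsure of its pose must decide both where to go and how to keep track of where it is. Sun [1] formulates this task, for a robot with a sparse LIDAR on a known map, as a Partially Observable Markov Decision Process (POMDP). That work obtains good behavior from tree search in an ambiguous hallway and leaves efficiency open. The guarantees available for such problems are of three kinds:

- *Restricted beliefs.* Belief roadmaps [2], [3] are efficient. They work with Gaussian beliefs or prescribed local controllers, and are not compared with the optimal POMDP policy.
- *Sampling.* Particle planners have finite-sample guarantees with continuous measurements [4], [5], but their effort is exponential in the planning depth.
- *Informative measurements.* Quasi-polynomial planning is possible when well-separated beliefs produce well-separated measurement distributions [6]. A fixed sensor with $k$ beams fails this condition on large maps, since two of any $n$ poses have nominal scans only $O(n^{-1/k})$ apart.

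None of these says whether long-horizon navigation with a fixed sensor can be solved efficiently. We answer this question in the framework of smoothed analysis [8]. An adversary chooses the map and the task, and the walls are then made slightly rough. Roughness does not reveal the pose: a single scan still carries a bounded amount of information, which may be far less than the motion noise destroys.

**Contributions:** We assume a finite pose space of bounded dimension, a robot that can stand still, and walls that come into view along every sufficiently long path.

- We show that any policy can be kept approximately localized by inserting random pauses on all time scales, at a relative cost $\epsilon$. This gives a quasi-polynomial approximation scheme for arbitrary local dynamics, with polynomially bounded total costs and few initial poses (Theorem 1).
- For the reversible slip model, when distinct poses have distinct views of the walls, we obtain polynomial time and allow any initial belief. The price is a polylogarithmic additive cost (Theorem 2).
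- We extend the first scheme to arbitrarily fine pose grids. This needs seven beams on distinct faces and regularity of the ranges and the noise (Theorem 3).
- We prove that the second scheme cannot exist without roughness unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).

## II. Related Work

We review work on robot navigation first and work on general POMDPs second.

Lazanas [9] plans in polynomial time when the map contains landmark regions with perfect sensing. Our landmarks are derived from the map and recognized through the noisy sensor. Dudek [10] shows that localization with minimum travel is NP-hard even without noise, and Koenig [11] gives a polylogarithmic approximation. Katter [12] treats ambiguous LIDAR localization through synchronizing and homing sequences. Chaudhuri [13] applies smoothed analysis to probabilistic roadmaps, where the state is known.

General POMDP planning is PSPACE-hard [14]. Golowich [6] and Dobson [7] give quasi-polynomial planners under conditions on the observation channel, and [6] asks for guarantees when states outnumber observations. Zhang [15] approximates navigation POMDPs using an oracle that reports a region containing the robot. Our pauses play the role of that oracle at a provably small cost. Hsu [17] shows that point-based planning [16] is efficient given a small cover of the optimally reachable beliefs. Lemma 1 is a version of that result, and our task is to construct a cover.

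Sharan [18] learns hidden Markov models with random emissions by showing that disjoint paths emit different sequences. Lemma 2 is in the same spirit. That work needs a large alphabet and few short cycles, whereas a controlled robot may circle as long as it likes. Solving small neighborhoods by an expensive method and joining the solutions goes back to Karp [19].

To our knowledge, no earlier polynomial or quasi-polynomial approximation scheme covers navigation with noisy motion and a fixed noisy range sensor.

## III. Problem Formulation

### A. Motion Model

The set $\mathcal X$ of $n\ge3$ poses is the vertex set of an undirected graph, with distance $\mathrm{dist}$ and balls $B(x,r)$. We assume

$$|B(x,r)|\le\Delta r^d\qquad(r\ge1).\tag{1}$$

A planar robot with bounded speed and finitely many headings has $d=2$. A *path* is a sequence of poses, each within distance 1 of the previous one. It has *reach* $r$ if some pose on it is at distance $r$ from the first.

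An action $a$ from a finite set $\mathcal A$ moves the robot from $x$ to $x'\in B(x,1)$ with probability $P(x'|x,a)$. These probabilities may sum to less than one. The missing mass ends the task, which models arrivals and crashes. One action, **wait**, keeps the pose with probability one, as the zero velocity command does in [1].

A *slip robot* is the following special case. It has a finite set $\mathcal E$ of moves, such as forward, backward and the two turns.

- A move $e$ takes $x$ to $e(x)$, with $e(x)=x$ if it is blocked.
- Moves come in inverse pairs: $e(x)=x'\ne x$ implies $\bar e(x')=x$. The pose graph is the graph of unblocked moves and is connected.
- A commanded move is executed with probability $1-p$. Otherwise a uniformly random move is executed. Here $0<p<1$ is arbitrary.
- The remaining actions are **wait** and **declare**. The latter ends the task on a nonempty set of goal poses and keeps the pose elsewhere.

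### B. Measurement Model

The sensor has $k\ge1$ beams. From pose $x$, beam $j$ has an arbitrary base range $g_j(x)$ and hits either one wall *face* or none. Each face $f$ receives an independent offset $\omega_f$, uniform on $[0,\rho]$. The nominal range is

$$u_j(x)=\begin{cases}g_j(x)+\omega_f,&\text{if beam }j\text{ hits }f,\\ g_j(x),&\text{if it hits no face.}\end{cases}$$

We write $u(x)$ for the vector of nominal ranges and use the maximum norm on such vectors. The planner knows the offsets. They do not affect motion or cost. We assume, for an integer $D\ge1$:

**(V)** Poses that see a common face are within distance $D$, and every path of reach $D$ contains a pose that sees a face.

This describes hallways and rooms of bounded size, and excludes large featureless areas. Two poses are *twins* if each beam hits the same face, or no face, from both, and their base ranges differ by less than $\rho$ on every beam. A map is *twin-free* if no pose that sees a face has a twin other than itself.

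After every action, each beam returns an independent reading in $[0,z_{\max}]$. Its law depends only on the nominal range $u$, which lies in a fixed interval. For some $\kappa\ge1$ we assume:

**(S1)** The mean reading satisfies $|\mu(u)-\mu(u')|\ge|u-u'|/\kappa$.

**(S2)** Apart from atoms on a fixed finite set, the law has a density of total variation at most $\kappa$.

The beam model of [1], [20] satisfies both if its Gaussian component has positive weight and nominal ranges are bounded away from zero. The mean of its truncated Gaussian has derivative $\mathrm{Var}/\sigma_h^2>0$, and the means of the other components are nondecreasing in $u$.

### C. Cost Model

Stage costs satisfy $c(x,a)\ge1$ and $c(x,\textbf{wait})\le\lambda$. A policy sees only its own actions and readings. Its cost is

$$J(\pi)=\mathbb E\sum_t\gamma^tc(x_t,a_t),\qquad0<\gamma\le1,$$

summed until the task ends. Let $J^*(b_0)$ be the optimal cost from the initial belief $b_0$, and let $V(x)$ be the optimal cost from the known initial pose $x$. Then $J^*(b_0)\ge\sum_xb_0(x)V(x)$. Optimal policies exist because costs are nonnegative and $\mathcal A$ is finite [21, Ch. 9].

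The size parameter $N\ge n$ bounds every stage cost. It also bounds the cost, from every pose, of the *random policy*, which picks actions uniformly. For a slip robot we take $\gamma=1$ and all stage costs at most $\lambda$. By Sec. IV-B we may then take $N=\Theta(n^2)$.

**Problem (Smoothed Stochastic Motion Planning).** Given the model, the offsets, $b_0$ and $0<\epsilon\le1/2$, find a policy whose cost is close to $J^*(b_0)$.

The quantities $d,\Delta,D,k,\kappa,z_{\max},|\mathcal A|,\lambda,p$ and $\rho$ are constants. Running time counts arithmetic operations. The probability that a reading falls in a given interval is available at unit cost.

## IV. Background

### A. Point-Based Value Iteration

An *episode* has at most $M$ poses, a deadline $H$ and a terminal cost $\varphi$. A policy may quit at any time and must quit by time $H$. On quitting at $x$ it pays $\varphi(x)$, discounted like a stage cost. All stage and terminal costs lie in $[0,M]$.

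**Lemma 1.** *Let $\mathcal G$ be a finite set of beliefs, and let $e(b)=\min_{g\in\mathcal G}\|b-g\|_1$. In time $\mathrm{poly}(|\mathcal G|,M,H,1/\eta)$ one can compute a controller $\hat\pi$, together with its cost, such that every policy $\pi$ satisfies*

$$J(\hat\pi)\le J(\pi)+(H+1)M\sum_{t<H}\big(\eta+2\,\mathbb E_\pi e(b_t)\big).$$

*Here $b_t$ is the belief at time $t$, and $e(b_t)=0$ once the episode is over.*

*Proof:* Put $\Omega=(H+1)M$. Divide each reading into $O(1/\eta)$ bins, with a separate bin for each atom. By (S2), we can arrange that redrawing a scan uniformly inside its bins changes its law by at most $\eta$ in total variation.

Let $\mathcal C_H$ contain only the controller that quits. A *candidate* at time $t<H$ either quits, or takes an action and continues with a member of $\mathcal C_{t+1}$ chosen from the bins of the scan. Let $\mathcal C_t$ contain a best candidate for each $g\in\mathcal G$. It is found by optimizing the continuation separately for each combination of bins.

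Let $J_t(b)$ be the least cost in $\mathcal C_t$ and $J_t^+(b)$ the least cost of a candidate. Both are $\Omega$-Lipschitz, and they agree on $\mathcal G$. Hence $J_t(b)\le J_t^+(b)+2\Omega e(b)$.

A randomized candidate can redraw the scan and use the best continuation for the resulting posterior, and randomization does not lower the minimum. Therefore $J_t^+(b)\le\langle\varphi,b\rangle$, and for every action $a$, with $b'$ the next belief,

$$J_t^+(b)\le\langle c(\cdot,a),b\rangle+\gamma\,\mathbb EJ_{t+1}(b')+\Omega\eta.$$

Summing these inequalities along $\pi$ proves the claim. ∎

### B. Random Walks on Networks

Consider the random walk on a finite graph with symmetric edge weights, loops allowed. Let $w(v)$ be the total weight at $v$. Starting from $x$, the expected number of visits to $v$ before hitting a set $Z$ is at most

$$w(v)\,R_{\rm eff}(x,Z).\tag{2}$$

The effective resistance $R_{\rm eff}(x,Z)$ is at most the sum of the inverse weights along any path from $x$ to $Z$ [22, Ch. 2].

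## V. Planning with Pauses and Landmarks

### A. Local Beliefs

Suppose $b_0$ is supported on at most $K$ poses. Let $\mathcal U(x)$ be the set of poses of the episode within distance $R_1$ of $x$ or of that support. The radius $R_1=(\log M/\epsilon)^{O(1)}$ is fixed in Appendix A.

> **Algorithm 1 (local planner).**
> 1. Set $\eta=M^{-7}$.
> 2. Let $\mathcal G$ contain every belief that is supported on some $\mathcal U(x)$ and whose entries are multiples of $1/\lceil M/\eta\rceil$.
> 3. Return the controller of Lemma 1.

By (1), the running time is $\exp(K(\log M/\epsilon)^{O(1)})$.

### B. Random Pauses

An optimal policy need not keep its beliefs near $\mathcal G$, but a slightly slower policy does. Standing still averages out sensor noise, and precise ranges collected along a path of logarithmic reach determine roughly where that path is. Pausing at every step is too expensive, and the robot does not know when it is making progress. We therefore pause throughout randomly chosen time intervals of all lengths. Every stretch of progress then has a chance of being observed in full, however long it takes.

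Let $\tau(\pi)$ be the expected discounted number of actions that $\pi$ takes.

**Proposition 1.** *There are a constant $M_0$ and an integer $m=(\log M)^{O(1)}$ with the following property. Let $M\ge\max(M_0,T,1/\epsilon)$ and $H=(m+1)T$. Let the episode's pose set $Y$ contain every pose reachable from $b_0$ in $H$ steps. There is an event of probability at least $1-1/M$, depending only on the offsets seen from $Y$, on which Algorithm 1 satisfies*

$$J(\hat\pi)\le J(\pi)+\epsilon(\tau(\pi)+1)$$

*for every terminal cost and every $\pi$ that quits by time $T$.*

### C. Landmarks

A slip robot can also recover from being lost at a small cost.

**Proposition 2.** *Consider a slip robot on a twin-free map, with $n$ larger than a constant. There are $r,\Lambda=(\log n)^{O(1)}$ and a polynomial-time computable set $\mathcal L$ of landmarks, containing the goals, such that the following hold with probability at least $1-1/N$.*

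*(a) Every path of reach $r$ contains a landmark, and every pose is within distance $r$ of one.*

*(b) Suppose that for each $y\in\mathcal L$ we have a policy that costs at most $W(y)\le N$ from $y$. Then a single policy, which is not told its initial pose $x$, costs at most*

$$U(x)=\min_{y\in\mathcal L}\big\{W(y)+\Lambda(1+\mathrm{dist}(x,y))\big\}.\tag{3}$$

*It adds polynomial work per step to the given policies.*

This lets us call Algorithm 1 only on neighborhoods of polylogarithmic size, where quasi-polynomial time is affordable. The parameters $T,M=(\log n/\epsilon)^{O(1)}$ are fixed in Appendix C.

> **Algorithm 2 (landmark iteration).** Set $W_0=\lambda$ on the goals and $W_0=N$ on the other landmarks. For $j=0,\dots,2N^2-1$:
> 1. Obtain $U_j$ from $W_j$ by (3).
> 2. For each $y\in\mathcal L$, run Algorithm 1 on $B(y,T^2)$, with known start $y$ and terminal cost $U_j$.
> 3. Let $W_{j+1}(y)$ be the least of $W_j(y)$, $U_j(y)$ and the cost of that controller.
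>
> Return the policy of Proposition 2(b) for the last $W_j$.

When a controller quits, the policy attaining $U_j$ takes over. By induction, each $W_j(y)$ bounds the cost of an explicit policy.

## VI. Guarantees

The assumptions of Sec. III are in force, with $\rho>0$ in Theorems 1–3. Probabilities refer to the offsets.

**Theorem 1 (arbitrary dynamics).** *Let $b_0$ be supported on at most $K$ poses. In time $\exp(K(\log N/\epsilon)^{O(1)})$ one can compute a policy that, with probability at least $1-1/N$, costs at most $(1+\epsilon)J^*(b_0)$.*

**Theorem 2 (polynomial time).** *Consider a slip robot on a twin-free map. In time $2^{(1/\epsilon)^{O(1)}}n^{O(1)}$ one can compute a policy that is not told its initial pose and that, with probability at least $1-1/n$, costs at most*

$$(1+\epsilon)V(x)+(\log n/\epsilon)^{O(1)}$$

*from every pose $x$. In particular, it costs at most $(1+\epsilon)J^*(b_0)+(\log n/\epsilon)^{O(1)}$ for every $b_0$.*

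Taking $\epsilon$ to be a small negative power of $\log n$ gives cost $(1+o(1))J^*(b_0)+(\log n)^{O(1)}$ in polynomial time.

On a fine pose grid, an offset of a wall can be mistaken for a small displacement of the robot. To cover this case, partition the poses into *cells* of any size. Let the graph, the distances and (1) refer to cells. We assume:

**(F1)** For every $\delta\in(0,1)$, each cell splits into at most $\Delta\delta^{-3}$ classes. Within a class, each beam hits the same face, or none, and its base range varies by at most $\delta$.

**(F2)** Every path of reach $D$ contains a pose that sees seven distinct faces.

**(F3)** For $a\ne\textbf{wait}$, the measure $P(\cdot|x,a)$ is a nonnegative combination of uniform laws on cells, plus a nonnegative remainder of mass at most $1-1/\kappa$.

**(F4)** Relative to a fixed measure, a reading has density $\exp\langle\theta(u),s(z)\rangle$, with $\theta$ and $s$ bounded and of fixed dimension.

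Condition (F1) expresses that a planar pose has three degrees of freedom. The number seven arises as $2\cdot3+1$, as in Whitney's embedding theorem. Condition (F4) holds for truncated Gaussian noise, and for the full beam model read at a fixed resolution.

**Theorem 3 (fine poses).** *Under (F1)–(F4), Theorem 1 holds with $K$ the number of cells that meet the support of $b_0$.*

**Theorem 4 (roughness is needed).** *Let $\rho=0$, $p\le1/2$ and $1\le\alpha<4$, and suppose readings can be sampled efficiently. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time planner returns an efficiently executable policy of cost at most $\alpha J^*(b_0)+(\log n)^{O(1)}$ for all four-move slip robots on twin-free planar grid maps.*

The instances in Theorem 4 use the model's freedom to assign base ranges arbitrarily.

## VII. Conclusion

In the model of Sec. III, a slip robot on a twin-free rough map can navigate asymptotically optimally after polynomial computation. Without roughness the same task is hard to approximate. For general local dynamics with few initial poses, the ability to stand still already yields a quasi-polynomial scheme.

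These are complexity results. The exponents are large, and we report no experiments. We do not cover the exact motion model of [1], which has continuous poses and unbounded, degenerate Gaussian noise. Polynomial time for forward-only robots, maps with large open areas, and unknown offsets remain open.

## Appendix A

This appendix proves Proposition 1 and Theorem 1. We first show that rough walls distinguish long paths.

**Lemma 2.** *Let $|Y|\le M$, $h=\lceil9\log_2M\rceil$, $r=(5D+1)h$, $R\ge r$ and $\delta=\rho/(4(\Delta R^d)^6)$. With probability at least $1-1/M$:*

*(a) For every $y\in Y$, every path in $Y$ of reach $r$ contains a pose $\xi$ that sees a face and satisfies $\|u(\xi)-u(v)\|>\delta$ for all $v\in Y\cap B(y,R)$ that are not twins of $\xi$.*

*(b) If two paths $(x_t),(y_t)$ in $Y$ satisfy $\|u(x_t)-u(y_t)\|\le\delta$ for all $t$, and one has reach $r$, then $\mathrm{dist}(x_0,y_0)\le2r+D$.*

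*Proof:* Suppose (a) fails for $y$ and a path starting at $x$. For $0\le i<h$, consider the first pose of the path at distance $i(5D+1)$ from $x$. By (V), the path contains a pose $\xi_i$ within distance $D$ of it that sees a face. The $\xi_i$ lie in $B(x,r)$ and are pairwise more than $3D$ apart.

Each $\xi_i$ has a non-twin $v_i\in B(y,R)$ with $\|u(\xi_i)-u(v_i)\|\le\delta$. Since $\delta<\rho$, some beam does not hit the same face from both poses. We select one such beam. If $\mathrm{dist}(\xi_i,v_i)>D$, we take a beam that hits a face from $\xi_i$, which $v_i$ cannot see.

On the selected beam, closeness is a constraint

$$|\omega_{f_i}-\omega_{f_i'}+\text{constant}|\le\delta.$$

Here $f_i$ is seen from within distance $D$ of $\xi_i$, and the term with $f_i'\ne f_i$ may be absent. By (V), the faces $f_i$ are distinct.

Join $i$ to $i'$ when $f_i'=f_{i'}$. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable. It therefore has an independent set $I$ with $|I|\ge h/3$. Condition on all offsets except $\omega_{f_i}$ for $i\in I$. The constraints in $I$ are then independent, and each has probability at most $2\delta/\rho$. A union bound over $x$, $y$ and the pairs $(\xi_i,v_i)$ gives failure probability at most

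$$M^2(\Delta R^d)^{2h}(2\delta/\rho)^{h/3}=M^22^{-h/3}\le1/M.$$

For (b), cut both paths when one of them, say $(x_t)$, first attains reach $r$. The other lies in $B(y_0,r)$. By (a), some $x_t$ sees a face and has $y_t$ as a twin. Then $\mathrm{dist}(x_t,y_t)\le D$, which proves the claim. ∎

A *pause* consists of $m$ waits. It *fits* a pose $x$ if each beam's average reading is within $\delta/(2\kappa)$ of $\mu(u_j(x))$. By (S1), two poses fitted by the same pause have nominal ranges within $\delta$. By Hoeffding's inequality, some $m=O(\delta^{-2}\log M)$ makes a pause fit the true pose except with probability $M^{-8}$.

In the rest of this appendix, take $R=r$ and fix offsets satisfying Lemma 2. Choose $M_0\ge38$ so that $m<M$.

**Lemma 3.** *For every $\pi$ that quits by time $T$, there is a policy $\pi'$ that quits by time $H$ with*

$$J(\pi')\le J(\pi)+\epsilon\tau(\pi),\qquad\mathbb E_{\pi'}e(b_{t'})\le9\eta\quad\text{for all }t'.$$

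*Proof:* **The schedule.** Let $j_{\max}=\lceil\log_2T\rceil$. For $0\le j\le j_{\max}$ and $i\ge0$, mark the interval $[i2^j,(i+2)2^j)$ independently with probability

$$\sigma=\frac{\epsilon}{2\lambda m(j_{\max}+1)}.$$

The policy $\pi'$ simulates $\pi$. Before action number $t$ of $\pi$, it pauses if $t$ lies in a marked interval. It hides the readings of the pause from $\pi$.

The simulated trajectory has its law under $\pi$ and is independent of the marks. Each $t$ lies in at most $2(j_{\max}+1)$ intervals, so the pauses cost at most $\epsilon\tau(\pi)$. Delaying the other costs cannot increase them.

**Segments.** Starting at time 0, cut the simulated trajectory each time it first gets to distance $r$ from the pose at the previous cut. A *segment* is the closed time interval between consecutive cuts. Call it *covered* if it lies in a marked interval.

A segment $[s,s']$ with $2^{j-1}<s'-s\le2^j$ lies in the interval of scale $j$ and index $\lfloor s/2^j\rfloor$. Each interval is assigned in this way to at most two segments. Given the trajectory, $Q$ specified consecutive segments are therefore all uncovered with probability at most $(1-\sigma)^{Q/2}$. Set

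$$Q=\lceil2\sigma^{-1}\ln(M/\eta)\rceil,\qquad R_1=2(Q+3)r+D.$$

Fix a real time $t'$ at which the episode is running, and let $t$ be the simulated time. Call $x_0,\dots,x_t$ *regular* if:

1. any $Q$ consecutive segments ending before $t$ include a covered one, and
2. every completed pause fits the pose at which it was taken.

The probability that the episode is running with an irregular trajectory is at most $2\eta$.

**Two posterior samples.** Condition on everything the robot knows at time $t'$, including the marks. Draw an independent trajectory $y_0,\dots,y_t$ from this conditional law. Jointly with the robot's information, it has the same law as the true trajectory. Thus both are regular except on an event of probability $4\eta$.

Suppose both are regular. Let $s$ be the latest starting time of a covered segment, in either trajectory, that ends before $t$. Every pause in that segment fits both trajectories. Lemma 2(b) gives $\mathrm{dist}(x_s,y_s)\le2r+D$.

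In either trajectory, fewer than $Q$ segments start after $s$ and end before $t$. Each trajectory is therefore displaced by at most $(Q+2)r$ between times $s$ and $t$. This gives $\mathrm{dist}(x_t,y_t)\le R_1$. If no such $s$ exists, the same count gives $\mathrm{dist}(y_0,y_t)\le R_1$. In both cases $y_t\in\mathcal U(x_t)$.

Given the robot's information, $x_t$ and $y_t$ are independent with law $b_{t'}$. Hence

$$\mathbb E\,b_{t'}\big(Y\setminus\mathcal U(x_t)\big)\le4\eta.$$

Conditioning $b_{t'}$ on $\mathcal U(x_t)$ changes it by twice that mass in $\ell_1$. Rounding its entries changes it by at most a further $\eta$. ∎

*Proof of Proposition 1:* Apply Lemma 1 to $\pi'$. Since $H\le M^2$, the error term is at most $19\eta H(H+1)M\le38M^{-2}\le\epsilon$. ∎

*Proof of Theorem 1:* Take $Y=\mathcal X$, $T=\lceil N/\epsilon\rceil$, $M=\max(T,M_0)$ and $\varphi\equiv N$. Quitting means switching to the random policy.

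Let $\pi$ follow an optimal policy for $T$ steps and then quit. Stage costs are at least 1, so

$$\gamma^T\Pr(\text{running at }T)\le J^*/T,\qquad\tau(\pi)\le J^*,\qquad J^*\ge1.$$

Thus $J(\pi)\le(1+\epsilon)J^*$, and Proposition 1 gives $J(\hat\pi)\le(1+3\epsilon)J^*$. Rescale $\epsilon$. ∎

## Appendix B

This appendix shows how a lost slip robot finds a landmark and travels between landmarks.

*Proof of Proposition 2:* Apply Lemma 2 with $Y=\mathcal X$ and $M=N$. For a large constant $C$, set

$$S=\lceil Cr^{d+1}\ln N\rceil,\qquad R_0=2S+2r+D,\qquad R=2R_0+r.$$

Call $\xi$ a *beacon* if $\|u(\xi)-u(v)\|>\delta$ for every other $v\in B(\xi,2R_0)$. The landmarks are the beacons and the goals.

Cut a path when it first attains reach $r$, and apply Lemma 2(a) with $y$ its first pose. Since the map is twin-free, the path contains a beacon. For large $n$, connectedness and (1) show that every pose starts a path of reach $r$. This proves (a).

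For (b), the robot declares and then pauses at every pose it visits. We first analyze an ideal run, in which every pause fits the true pose. If the robot is known to be in a given ball of radius $R_0$, then a pause fits a beacon of that ball exactly when the robot is at that beacon. Arriving at a goal ends the task, which only lowers the cost.

**Finding a beacon.** The robot commands uniformly random moves. By (2) with unit weights, the expected number of moves to leave $B(x,r-1)$ from any of its poses is at most $2r|\mathcal E|\Delta r^d$. Repeated use of Markov's inequality shows that $S$ moves attain reach $r$ except with probability $N^{-8}$.

After $S$ moves, the robot finds by dynamic programming a path fitted by all its pauses. By Lemma 2(b), the first pose $\hat x$ of that path is within $2r+D$ of the true start $x$. During the next $S$ moves the robot remains in $B(\hat x,R_0)$. Except with probability $N^{-8}$, it meets and recognizes a beacon $\xi$. Note that $\mathrm{dist}(x,\xi)\le2S$.

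**One hop.** By (a), consecutive landmarks $a,b$ on a shortest path are at most $r+1$ apart. To go from $a$ to $b$, let $\ell(v)$ be the least number of landmarks on a path from $v$ to $b$, endpoints included. Give the move $e$ at $v$ the weight

$$p^{\min\{\ell(v),\,\ell(e(v))\}}.$$

These weights are symmetric under reversal of moves. We claim that the robot can perform the corresponding random walk while it is in $B(b,R_0)$.

- If $v$ is not a landmark, then $\ell(v)\le\ell(e(v))$ for all $e$. All weights at $v$ are equal, so the robot commands a uniform move without needing to know $v$.
- If $v$ is a beacon, the robot recognizes it. Since $\ell(v)\le\ell(e(v))+1$, the walk takes each move with probability at least $p/|\mathcal E|$. Such a law is $(1-p)$ times a distribution of commands plus $p$ times the uniform law, so it can be realized.

On the shortest path from $a$ to $b$ we have $\ell\le2$. Hence $R_{\rm eff}(a,b)\le(r+1)p^{-2}$. By (a), $\ell(v)\ge\lfloor\mathrm{dist}(v,b)/(r+1)\rfloor$, and so

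$$w(v)\le|\mathcal E|\,p^{\mathrm{dist}(v,b)/(r+1)-2}.$$

By (1) and (2), the walk reaches $b$ in $O(r^{d+2})$ expected moves. Summing (2) over the poses outside $B(b,R_0)$ shows that it leaves this ball first with probability at most $N^{-8}$, if $C$ is large.

**The policy.** Let $\Lambda_0=(\log n)^{O(1)}$ bound both the cost of finding a beacon and the expected cost of a hop. At $\xi$, the robot chooses $y$ minimizing $W(y)+\Lambda_0\mathrm{dist}(\xi,y)$. It hops to $y$ along a shortest path and starts the policy given for $y$. The ideal expected cost is at most

$$\Lambda_0+\min_{y\in\mathcal L}\{W(y)+\Lambda_0(\mathrm{dist}(x,y)+2S)\}\le N^2.$$

The real robot switches to the random policy after $N^3$ steps, or earlier if its instructions become undefined. Before that time it departs from the ideal run with probability $O(N^{-5})$. Such runs cost at most $\lambda N^3+N$ in expectation, so they contribute $O(1)$. The ideal run exceeds the deadline with probability at most $1/N$, which contributes at most 1. Taking $\Lambda=\Lambda_0(2S+1)+O(1)$ proves (b). ∎

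## Appendix C

This appendix proves Theorem 2. Each call of Algorithm 1 succeeds only with probability $1-1/M$, so some calls fail. We show that the failures are too sparse to matter.

For bounded $n$ the random policy suffices. Assume from now on that Proposition 2 holds, and put $\Gamma=\Lambda(r+2)$.

**Lemma 4.** $|V(x)-V(x')|\le\Gamma\,\mathrm{dist}(x,x')$.

*Proof:* An optimal policy from $x'$ almost surely visits a landmark, because goals are landmarks. The first one, $y$, lies in $B(x',r)$. The conditional expected cost from then on is at least $V(y)$. Hence $V(x')\ge V(y)$ for some landmark $y\in B(x',r)$. Proposition 2(b) with $W=V$ gives

$$V(x)\le V(x')+\Lambda(1+r+\mathrm{dist}(x,x')).$$

For $x\ne x'$ this implies the claim. ∎

Choose the parameters

$$T=\lceil\Gamma r/\epsilon\rceil,\qquad\Theta=\Gamma(T+r)+\lambda,\qquad q=\lceil2\log_2N\rceil,$$

$$\beta=q\Delta(2T^2+D)^d,\qquad R_2=32\Theta^3\beta(T+r)/\epsilon.$$

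All are at most $T^{O(1)}$. Let $M$ be a sufficiently large fixed power of $T$, with $M\ge2\Delta R_2^d$.

The calls in Algorithm 2 meet the hypotheses of Proposition 1. For large $n$ we have $m<T$, so $H\le T^2$. If $B(y,T^2)$ contains a goal, then $U_j\le\lambda+\Lambda(1+2T^2)\le M$ on it. Otherwise every policy must quit, so subtracting the minimum of $U_j$ on the ball does not change the episode. The result lies in $[0,M]$ because $U_j$ is $\Lambda$-Lipschitz.

Call a pose $y$ *bad* if the event of Proposition 1 fails for $Y=B(y,T^2)$.

**Lemma 5.** *With probability at least $1-1/N$, every ball of radius $R_2$ contains at most $\beta$ bad poses.*

*Proof:* Among more than $\beta$ bad poses, a greedy choice gives $q$ that are pairwise more than $2T^2+D$ apart. By (V), the events that these poses are bad are independent. The failure probability is therefore at most $n(\Delta R_2^d/M)^q\le n2^{-q}\le1/N$. ∎

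*Proof of Theorem 2:* Fix offsets satisfying Proposition 2 and Lemma 5. These have probability at least $1-2/N\ge1-1/n$.

**A comparison chain.** Define a Markov chain on $\mathcal L\cup\{\dagger\}$. From $y$, run an optimal policy for the known start $y$ for $T$ steps. If the task ends, the next state $y'$ is the absorbing state $\dagger$. Otherwise $y'$ is a landmark nearest to the current pose $x_T$. Set $V(\dagger)=W_j(\dagger)=0$, and let $C(y)\ge1$ be the expected cost of these steps.

A run that has not ended has cost at least $T\ge\Gamma r/\epsilon$ so far. Its remaining expected cost is at least $V(x_T)\ge V(y')-\Gamma r$. Therefore

$$V(y)\ge(1-\epsilon)C(y)+\mathbb EV(y').\tag{4}$$

On the same event, $U_j(x_T)\le W_j(y')+\Gamma$. If $y$ is not bad, Proposition 1 gives

$$W_{j+1}(y)\le(1+3\epsilon)C(y)+\mathbb EW_j(y').\tag{5}$$

Every possible $y'\ne\dagger$ is within $T+r$ of $y$. If $\dagger$ is possible, a goal is within $T$ of $y$. Since $W_{j+1}(y)\le U_j(y)$, every $y$, bad or not, satisfies

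$$W_{j+1}(y)\le\Theta+\mathbb EW_j(y').\tag{6}$$

By (4), the expected sum of $C$ along the chain is at most $V(y)/(1-\epsilon)$. In particular, the expected number of steps is at most $2V(y)\le2N$. The chain survives $j=2N^2$ steps with probability at most $1/N$. Iterating (5) and (6), and using $W_0\le N$, we obtain

$$W_j(y)\le\frac{1+3\epsilon}{1-\epsilon}V(y)+1+\Theta\,\mathbb E[\text{visits to bad landmarks}].\tag{7}$$

**Visits to bad landmarks.** The increment $V(y')-V(y)$ has mean at most $-1/2$ by (4). Its absolute value is at most $\Theta$ by Lemma 4. With $\vartheta=1/(4\Theta^2)$,

$$\mathbb Ee^{\vartheta(V(y')-V(y))}\le1-\vartheta/2+\vartheta^2\Theta^2=1-\vartheta/4.$$

The chain started at a landmark is thus back there after $i$ steps with probability at most $(1-\vartheta/4)^i$. Once reached, a landmark is visited at most $16\Theta^2$ times in expectation.

A trajectory of $s$ steps is covered by at most $1+s(T+r)/R_2$ balls of radius $R_2$. By Lemma 5, the last term of (7) is at most

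$$16\Theta^3\beta\Big(1+\frac{2V(y)(T+r)}{R_2}\Big)=16\Theta^3\beta+\epsilon V(y).$$

For any pose $x$, take a landmark $y$ within distance $r$. Then (3), (7) and Lemma 4 give

$$U_j(x)\le(1+O(\epsilon))V(x)+T^{O(1)}.$$

Rescaling $\epsilon$ proves the cost bound.

**Running time.** There are $O(nN^2)$ calls of Algorithm 1. Each has $K=1$ and $\log M=O(\log\log n+\log(1/\epsilon))$. By $ab\le a^2+b^2$, each takes time at most

$$\exp\big((\log\log n)^{O(1)}+(1/\epsilon)^{O(1)}\big)\le n\,2^{(1/\epsilon)^{O(1)}}.\qquad∎$$

## Appendix D

*Proof of Theorem 3:* Appendix A counted poses in two places, Lemma 2 and the size of $\mathcal G$. We replace both arguments.

**Distinguishing paths.** Lemma 3 uses only part (b) of Lemma 2. Keep $h$ and $r$, and suppose two paths violate (b). Cut them when one, say $(x_t)$, first attains reach $r$.

Choose $\xi_0,\dots,\xi_{h-1}$ on it as before, now using (F2), and let $v_i$ be the simultaneous poses of the other path. The $\xi_i$ see $7h$ distinct faces. None of these is seen from $B(y_0,r)$, because $\mathrm{dist}(x_0,y_0)>2r+D$.

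Replace every $\xi_i$ and $v_i$ by a fixed representative of its class in (F1). The resulting pairs are $3\delta$-close. For fixed representatives, this has probability at most $(6\delta/\rho)^{7h}$. The failure probability is therefore at most

$$M^2(\Delta^2r^d\delta^{-3})^{2h}(6\delta/\rho)^{7h}.$$

This is at most $1/M$ when $\delta$ is a small constant times $r^{-2d}$. The proof of Lemma 3 again gives a policy $\pi'$ under which $y_t\in\mathcal U(x_t)$ except with probability $4\eta$.

**Covering the beliefs.** Call a transition a *refresh* if it uses one of the uniform laws in (F3). Put $L=\lceil\kappa\ln(H/\eta)\rceil$. Except with probability $\eta$, every $L$ consecutive non-wait actions that the robot survives include a refresh.

Decompose the belief according to the time and cell of the last refresh. If fewer than $L$ non-wait actions have occurred, include also the component with no refresh, which starts from $b_0$. Each component is obtained from its starting law by applying the remainder kernels and the likelihoods, and then normalizing.

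By (F4), the readings taken between consecutive non-wait actions enter only through the sums $\sum s(z)$, one for each beam. These sums are $O(H)$. Rounding them to multiples of $\eta/L$ changes every path weight by a factor $e^{O(\eta)}$, and hence changes each component by $O(\eta)$. There are $(HL/\eta)^{O(L)}$ possibilities for the last $L$ non-wait actions and the rounded sums.

The cell of a refresh among these actions is within distance $L$ of the current cell. Apart from expected mass $O(\eta)$, the belief therefore uses only refresh cells within $R_1+L$ of $x_t$ or of the support of $b_0$. This leaves at most $1+L(K+1)\Delta(R_1+L)^d$ components.

Let $\mathcal G$ list all their mixtures with weights rounded to total error $\eta$, over all $x_t$, actions and rounded sums. Then $|\mathcal G|\le\exp(K(\log M/\epsilon)^{O(1)})$ and $\mathbb E\,e(b_{t'})=O(\eta)$. After increasing $M_0$, the proofs of Proposition 1 and Theorem 1 apply unchanged. ∎

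## Appendix E

In *min-sum set cover*, one orders a family of sets so as to minimize the average, over the elements, of the position of the first set containing the element. Feige [23] proves that approximating this problem within any factor below 4 is NP-hard.

*Proof of Theorem 4:* Take an instance with $\nu$ sets, at most $\nu$ elements and optimum $s^*$. Put $\ell=\nu^{12}$ and $v=1-p$.

**The map.** A horizontal corridor carries one comb for each element. Combs are separated from each other and from the ends of the corridor by $3\ell^2$ poses. Each comb has $\nu$ vertical teeth of length $\ell$, attached at consecutive corridor poses and separated by walls. Tip $j$ of comb $i$ is a goal exactly when set $j$ contains element $i$.

All costs are 1, and each pose has its own face. The robot starts at the first attachment pose of a uniformly random comb. Base ranges take $2\nu+2$ equally spaced values, the same in every comb. They identify the tooth, the attachment pose, or the side of the nearest comb on which the robot lies.

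**Upper bound on $J^*$.** In a *careful move*, the robot declares, waits $O(\nu^2\log^2\ell)$ steps to read the base range, and commands the move toward its target tip. Away from that tip, a correct command reduces the expected distance by at least $1-5p/4\ge3/8$. Inside a tooth, a vertical command has drift exactly $v$.

For each tooth, in an optimal order, the robot makes the following moves, with counts rounded to integers:

1. $10\ell^{2/3}$ careful moves;
2. $\ell/v$ upward commands;
3. $10\ell^{2/3}$ careful moves;
4. $(\ell-\ell^{2/3})/v$ downward commands.

By the Hoeffding and Azuma inequalities, the following hold except with probability $\ell^{-\omega(1)}$. Stage 1 starts within $2\ell^{2/3}$ of the target tooth and ends at height at least $\ell^{2/3}$ in it. Stage 2 ends within $\ell^{2/3}$ of the tip. Stage 3 declares at the tip and ends within $\ell^{1/2}$ of it. Stage 4 ends at height $(1+o(1))\ell^{2/3}$.

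After the last tooth, the robot uses the random policy. All careful moves together cost $o(\ell)$. Hence

$$J^*\le(2s^*-1)\ell/v+o(\ell).$$

**Recovering an order.** Simulate the returned policy for $\ell^2$ steps on a comb without goals. Order the sets by the first visits to their tips, placing unvisited ones last. During these steps, the run in comb $i$ can be coupled to agree with the simulation until it ends.

Inside a tooth, the drift is at most $v$ in absolute value. By Azuma's inequality and a union bound over starting times, every passage between the corridor and a tip takes at least $(\ell-\ell^{2/3})/v$ steps, except with probability $\ell^{-\omega(1)}$.

If element $i$ is first covered at position $s_i$, and its run ends within $\ell^2$ steps, then that run has made at least $2s_i-1$ passages. By Markov's inequality, the run in a random comb lasts longer with probability $O(\nu/\ell)$. The average position $s$ therefore satisfies

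$$\mathbb E[2s-1]\le\alpha(2s^*-1)+o(1).$$

Thus $\mathbb Es\le\alpha s^*+o(1)$. Repeating the simulation and keeping the best order gives a randomized approximation within a factor below 4. ∎
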